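# Non-Linear Causal Abstractions of Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal system can be described by a detailed model and by a coarse one, and causal abstraction says when the two agree. Massidda, Magliacane and Bacciu characterized this relation by equations on the coefficients of the models. Their theorem requires linear, acyclic, faithful and causally sufficient models, a linear abstraction function, and agreement at every value of the noise. We first give an exact criterion that allows non-linear mechanisms, non-linear abstraction functions, cycles, cancellations and confounding. We then prove that the coefficient equations remain necessary under a much weaker hypothesis. If an acyclic linear model abstracts a linear model through a non-degenerate measurable function, and only in distribution, then it also does so through a linear function and at every value of the noise. This holds for every noise law. Finally, we ask when the given function must itself be affine at each abstract variable that has a child. For regular noise laws the answer changes sharply at Fourier decay $\exp(-C|\xi|\log|\xi|)$: Gaussian noise forces affinity, and exponential noise does not.

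## 1 Introduction

A causal abstraction relates two Structural Causal Models (SCMs) of one system. It maps the states of a *concrete* model to those of a smaller *abstract* model, so that corresponding interventions have corresponding outcomes (Rubenstein et al., 2017; Beckers and Halpern, 2019). The idea is used to summarize climate data (Chalupka et al., 2016) and to interpret neural networks (Geiger et al., 2025).

The Block Abstraction theorem of Massidda et al. (2024, Theorem 3) reduces abstraction between linear SCMs to an ordering condition and finitely many equations. Its authors leave open non-linear models, non-linear abstraction functions and the removal of causal sufficiency. Fan and Zhang (2026) later clarified the interventions for which the theorem holds, and Massidda et al. (2026) allowed the abstract model to be confounded. These results concern linear abstraction functions and consistency at every noise value. When the equations have no solution, they do not exclude a non-linear function that reproduces all interventional distributions.

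We address these questions with three results.

1. We characterize abstraction between arbitrary additive noise models, for arbitrary abstraction functions (Theorem 1). For linear models this yields all abstraction functions, and extends the block equations to cyclic, unfaithful and confounded models (Corollary 1).

2. Our main result concerns a linear concrete model and an acyclic linear abstract model. The block equations have a solution with non-zero components if and only if some non-degenerate *measurable* function is consistent *in distribution* (Theorem 2). The noise needs no density, moments or independence. Abstract cycles are also allowed, apart from one type for which the statement is false.

3. For sufficiently smooth noise, a function that is consistent in distribution is already affine outside the abstract sinks. If the function is continuous and surjective, even the linearity of the abstract model follows, up to relabelling its roots (Theorem 3). A construction for less smooth noise (Theorem 4) makes the threshold sharp (Corollary 2).

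## 2 Background

An Additive Noise Model (ANM) has the form $\mathbf X=f(\mathbf X)+\mathbf E$, where $f:\mathbb R^d\to\mathbb R^d$ is Borel and $f_k$ does not depend on $x_k$. Its graph has an edge $X_l\to X_k$ when $f_k$ depends on $x_l$. The graph may have cycles, and the law of $\mathbf E$ is arbitrary. A *root* has no parents and a *sink* has no children.

We write $\mathcal L$ for this concrete model, and $\mathcal H$ for an abstract ANM $\mathbf Y=g(\mathbf Y)+\mathbf U$ on $\mathbb R^b$. The models are *linear* when $f(\mathbf x)=\mathbf W^\top\mathbf x$ and $g(\mathbf y)=\mathbf M^\top\mathbf y$, respectively.

Fix pairwise disjoint non-empty sets $R_1,\dots,R_b\subseteq\{1,\dots,d\}$, and write $\mathbf x_j=(x_k)_{k\in R_j}$. An *abstraction function* is a map
$$\tau(\mathbf x)=(\tau_1(\mathbf x_1),\dots,\tau_b(\mathbf x_b))$$
with Borel components. It is linear when $\tau_j(\mathbf x_j)=\mathbf t_j^\top\mathbf x_j$ for all $j$.

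An intervention $\iota$ is *admissible* if it sets $\mathbf X_j\gets\mathbf x_j$ for all $j$ in some set $J$, possibly empty. Its abstract counterpart $\omega(\iota)$ sets $Y_j\gets\tau_j(\mathbf x_j)$ for $j\in J$. This is the intervention domain of Geiger et al. (2025). Some restriction of this kind is needed. On the full domain of Beckers and Halpern (2019), an affine abstraction between acyclic models can only select and rescale coordinates (Fan and Zhang, 2026, Proposition 4.1).

We assume that $\mathcal L$ has a unique solution $\mathcal L^\iota(\mathbf e)$ for each admissible $\iota$ and each $\mathbf e\in\mathbb R^d$. We assume the same of $\mathcal H$ under every hard intervention. Acyclic models always qualify. The reduced forms are then bijections, with $\mathcal L^{-1}(\mathbf x)=\mathbf x-f(\mathbf x)$ and $\mathcal H^{-1}(\mathbf y)=\mathbf y-g(\mathbf y)$.

**Definition 1 (Abstraction).** $\mathcal H$ is a *pointwise* $\tau$-abstraction of $\mathcal L$ if $\tau$ is surjective and some surjective $\gamma:\mathbb R^d\to\mathbb R^b$ satisfies
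$$\tau(\mathcal L^\iota(\mathbf e))=\mathcal H^{\omega(\iota)}(\gamma(\mathbf e))\quad\text{for all admissible }\iota\text{ and all }\mathbf e.$$
It is a *distributional* $\tau$-abstraction if some random vector $\mathbf U$ satisfies
$$\tau(\mathcal L^\iota(\mathbf E))\overset{d}{=}\mathcal H^{\omega(\iota)}(\mathbf U)\quad\text{for all admissible }\iota.$$

The first notion follows Beckers and Halpern (2019), and the second follows Rubenstein et al. (2017). Neither prescribes the abstract noise law. A pointwise abstraction is distributional for every law of $\mathbf E$, with $\mathbf U=\gamma(\mathbf E)$.

The Block Abstraction theorem treats pointwise abstraction with $\mathcal L$, $\mathcal H$ and $\tau$ all linear. It assumes acyclicity, faithfulness, causal sufficiency and no cancellation through $\tau$. Each $R_j$ is enlarged to a block by adding the discarded variables that feed it. The criterion is that the blocks can be arranged in the abstract causal order and that the block submatrices satisfy
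$$\mathbf W_{ij}\mathbf s_j=m_{ij}\mathbf t_i\quad(i\ne j),\qquad\text{where }\mathbf s_j=(\mathbf I-\mathbf W_{jj})^{-1}\mathbf t_j.$$

## 3 Theory of Non-Linear Causal Abstraction

Section 3.1 characterizes pointwise abstraction and derives the general block equations. Section 3.2 shows that the same equations decide whether a distributional abstraction exists.

### 3.1 Characterization of Pointwise Abstraction

In an ANM, the outcome of a hard intervention can also be produced by changing the noise of its targets. This familiar observation turns consistency into a condition on a single map.

**Theorem 1 (Exogenous Criterion).** Let $\mathcal L$ and $\mathcal H$ be ANMs, let $\tau$ be surjective, and put $\gamma=\mathcal H^{-1}\circ\tau\circ\mathcal L$. Then $\mathcal H$ is a pointwise $\tau$-abstraction of $\mathcal L$ if and only if $\gamma_j$ does not depend on $(e_k)_{k\in R_i}$ for any $i\neq j$.

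Suppose in addition that $f,g,\tau$ are $C^1$, with transposed Jacobians $\mathbf W(\mathbf x),\mathbf M(\mathbf y),\mathbf T(\mathbf x)$, and that $\mathbf I-\mathbf W(\mathbf x)$ is always invertible. Then the condition is equivalent to
$$\big[(\mathbf I-\mathbf W(\mathbf x))^{-1}\,\mathbf T(\mathbf x)\,(\mathbf I-\mathbf M(\tau(\mathbf x)))\big]_{kj}=0\qquad\text{for all }\mathbf x,\ i\ne j,\ k\in R_i.$$

*Proof.* See Appendix B.1.

Now let $\mathcal L$ be linear, and let $K_j$ be the complement of $\bigcup_{i\ne j}R_i$. By unique solvability, $\mathbf I-\mathbf W_{K_jK_j}$ is invertible. Let $\mathbf C_j$ consist of the columns of its inverse that are indexed by $R_j$, and define
$$\mathbf A_{ij}=\mathbf W_{R_iK_j}\mathbf C_j,\qquad \mathbf Z_j=\mathbf C_j^\top\mathbf E_{K_j},\qquad V_j=\sum_{i\neq j}\operatorname{im}\mathbf A_{ij}^\top .$$
Whenever $R_j$ is not intervened on, solving the equations indexed by $K_j$ gives
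$$\mathbf X_j=\mathbf Z_j+\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf X_i. \tag{1}$$
The *block equations*, in the unknowns $\mathbf t_j\in\mathbb R^{R_j}$, are
$$\mathbf A_{ij}\mathbf t_j=m_{ij}\mathbf t_i\qquad\text{for all }i\ne j. \tag{2}$$

**Corollary 1 (All Pointwise Abstractions).** Let $\mathcal L$ and $\mathcal H$ be linear and let $\tau$ be surjective. Then $\mathcal H$ is a pointwise $\tau$-abstraction of $\mathcal L$ if and only if $\tau_j(\mathbf x_j)=\mathbf t_j^\top\mathbf x_j+r_j(\mathbf x_j)$, where

- the vectors $\mathbf t_j$ solve (2),
- $r_j$ is constant if $Y_j$ is not a sink, and
- $r_j$ is invariant under translations by $V_j$ if $Y_j$ is a sink.

In particular, a linear $\tau$ with all $\mathbf t_j\neq\mathbf 0$ is a pointwise abstraction if and only if (2) holds.

*Proof.* See Appendix B.2.

Under the assumptions of Massidda et al. (2024), $\mathbf C_j\mathbf t_j$ is their $\mathbf s_j$ padded with zeros. Thus (2) is their equation on the rows $R_i$. Without those assumptions, an ordering of the blocks need not exist.

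**Example 1 (Unordered Blocks).** Let $R_1=\{1,2,3\}$ and $R_2=\{4,5,6\}$. Give weight $1$ to $X_1\to X_5$ and $X_4\to X_2$, and weight $-1$ to $X_1\to X_6$ and $X_4\to X_3$. The concrete graph is a forest in which each set feeds the other. Still, $\mathbf t_1=\mathbf t_2=(1,1,1)^\top$ solves (2) with $\mathbf M=\mathbf 0$.

### 3.2 Linearization of Distributional Abstractions

Let $\mathcal L$ be linear and let $\mathcal H$ be a distributional $\tau$-abstraction of it. Intervening on every set except $R_j$ gives
$$\tau_j\Big(\mathbf Z_j+\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf x_i\Big)\overset d= g_j(\tau(\mathbf x))+U_j\qquad\text{for all }\mathbf x. \tag{3}$$
Our necessity proofs use no other consequence of distributional consistency. Constant functions always satisfy (3), so a non-degeneracy condition is required.

**Definition 2 (Responsive Component).** The component $\tau_j$ is *responsive* if the law of $\tau_j(\mathbf Z_j+\boldsymbol\theta)$ is not the same for all $\boldsymbol\theta\in\mathbb R^{R_j}$.

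**Lemma 1 (Responsiveness).** Every non-constant affine $\tau_j$ is responsive. If the characteristic function of $\mathbf E$ has no zeros, every $\tau_j$ that is not Lebesgue-almost everywhere constant is responsive.

*Proof.* See Appendix B.3.

The second case covers independent Gaussian, exponential, Laplace and Cauchy noise terms.

With enough regularity, one could take expectations in (3) and differentiate. Here neither moments nor derivatives need exist. We instead follow the directions in which each component is exactly affine.

**Definition 3 (Affine Directions).** Let $D_j$ be the set of $\mathbf v\in\mathbb R^{R_j}$ for which some number $\lambda_j(\mathbf v)$ satisfies
$$\tau_j(\mathbf z+s\mathbf v)=\tau_j(\mathbf z)+s\lambda_j(\mathbf v)\qquad\text{for all }\mathbf z\in\mathbb R^{R_j},\ s\in\mathbb R.$$
Then $D_j$ is a subspace and $\lambda_j$ is linear on it. Let $\rho_j$ be its codimension, so that $\rho_j=0$ exactly when $\tau_j$ is affine.

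**Lemma 2 (Propagation of Affine Directions).** Let $\mathcal L$ and $\mathcal H$ be linear and suppose (3) holds. If $\mathbf v=\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf v_i$ lies in $D_j$, then $\mathbf v_i\in D_i$ for every parent $Y_i$ of $Y_j$, and
$$\lambda_j(\mathbf v)=\sum_{i\in\operatorname{Pa}(j)}m_{ij}\lambda_i(\mathbf v_i).$$
Consequently, $\rho_j\ge\sum_{i\in\operatorname{Pa}(j)}\rho_i$ for every $j$.

*Proof.* See Appendix B.4.

The identity in Lemma 2 is the compatibility condition needed to extend the partial functionals $\lambda_j$ to a solution of (2). Call a strongly connected component of a graph a *bare cycle* if it has at least two nodes and each has exactly one parent inside the component.

**Theorem 2 (Linearization).** Let $\mathcal L$ and $\mathcal H$ be linear and let $\mathbf E$ have any law. Suppose the graph of $\mathcal H$ is acyclic or, more generally, has no bare cycle. The following are equivalent.

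- **(a)** $\mathcal H$ is a distributional $\tau$-abstraction of $\mathcal L$ for some Borel $\tau$ with responsive components.
- **(b)** $\mathcal H$ is a pointwise $\tau$-abstraction of $\mathcal L$ for some Borel $\tau$.
- **(c)** $\mathcal H$ is a pointwise $\tau$-abstraction of $\mathcal L$ for some linear $\tau$.
- **(d)** The block equations (2) have a solution with every $\mathbf t_j\ne\mathbf 0$.

Given $\tau$ as in (a), the solution can be chosen so that $\mathbf t_j^\top\mathbf v=\lambda_j(\mathbf v)$ for all $j$ and all $\mathbf v\in D_j$.

*Proof.* See Appendix B.5.

The linear function obtained in this way may use fewer variables than $\tau$, and may induce a different abstract noise law.

Theorem 2 reduces a search over all measurable functions to Gaussian elimination. Indeed, a real vector space is not a finite union of proper subspaces. So (d) holds unless some $\mathbf t_j$ vanishes on the whole solution space of (2).

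Neither hypothesis of the theorem can simply be dropped.

**Example 2 (Unresponsive Component).** Let $X_1=E_1$ and $X_2=X_1+E_2$, with $E_2$ uniform on $[0,1]$ and independent of $E_1$. Let $\tau_1(x_1)=x_1$, and let $\tau_2(x_2)$ be the fractional part of $x_2$. Then $\tau_2(X_2)$ is uniform for every value of $X_1$, so the edgeless model is a distributional abstraction. However, (2) forces $t_2=0$.

**Example 3 (Bare Cycle).** Let $X_1=X_2/2+E_1$ and $X_2=X_1/2+E_2$, with $\mathbf E$ uniform on $\{(\frac12,0),(0,\frac12)\}$ and $R_j=\{j\}$. Put $\beta_k(x)=\lfloor 2^kx\rfloor\bmod 2$ and $\tau_1=\tau_2=\sum_{k\ge1}3^{-k}\beta_k$. For $e\in\{0,\frac12\}$,
$$\tau_1(x/2+e)=\tfrac13\tau_1(x)+\tfrac13\beta_1(x/2+e),$$
and the last digit is uniform when $e$ is. Without intervention, $\mathbf X$ is $(\frac23,\frac13)$ or $(\frac13,\frac23)$. Hence the model with $m_{12}=m_{21}=\frac13$ is a distributional abstraction, with $\mathbf U$ uniform on $\{(\frac13,0),(0,\frac13)\}$. Both components are responsive. Yet (2) reads $t_2/2=t_1/3$ and $t_1/2=t_2/3$, which forces $t_1=t_2=0$.

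## 4 Noise Conditions for Affine Abstraction Functions

Theorem 2 replaces a given function by a linear one. We now ask when the given function is already affine. Corollary 1 shows that sinks must be excluded. Section 4.1 gives a sufficient condition on the noise, and Section 4.2 proves it sharp.

### 4.1 Rigidity under Smooth Noise

**Definition 4 (Ultrasmooth and Rough Laws).** A law $\mathbb P$ on $\mathbb R^d$ is *ultrasmooth* if, for every $\kappa>0$, there are arbitrarily large $N$ with the following property. Some $p_N\in L^1(\mathbb R^d)$ has Fourier transform supported in the ball of radius $N$ and satisfies
$$\|\mathbb P-p_N\|_{\mathrm{TV}}\le N^{-\kappa N}.$$
A law on $\mathbb R$ with characteristic function $\varphi$ is *rough* if there are $a,c>0$ such that $|\varphi(ak)|\ge c^k/k!$ for all integers $k\ge1$.

Call a law on $\mathbb R$ *regular* if it has a finite absolute moment of some positive order, and $|\varphi(\xi)|$ is non-increasing on $[0,\infty)$ and $O(1/\xi)$. Exponential, Laplace, logistic and all non-degenerate stable laws are regular. Define
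$$\sigma(\mu)=\limsup_{\xi\to\infty}\frac{-\log|\varphi(\xi)|}{\xi\log\xi}\in[0,\infty].$$

**Lemma 3 (Fourier Criterion).** Let $\mu$ be regular. If $\sigma(\mu)=\infty$, then $\mu^{\otimes d}$ is ultrasmooth for every $d$. If $\sigma(\mu)<\infty$, then $\mu$ is rough.

*Proof.* See Appendix B.6.

Ultrasmoothness is preserved by invertible linear maps and by adding an independent random vector. So any noise with an independent non-degenerate Gaussian summand is ultrasmooth, however small that summand is.

**Theorem 3 (Rigidity).** Let $\mathcal L$ be linear and let $\mathcal H$ be any ANM. Suppose that $\mathcal H$ is a distributional $\tau$-abstraction of $\mathcal L$ and $\mathbf E$ is ultrasmooth, or that $\mathcal H$ is a pointwise $\tau$-abstraction of $\mathcal L$.

1. The map $g\circ\tau$ is affine.
2. If $\mathcal H$ is linear, then $\tau_j$ is affine for every non-sink $Y_j$.
3. If $\tau$ is continuous and surjective, each root of $\mathcal H$ can be relabelled by a homeomorphism of $\mathbb R$ so that $g$ is affine and $\tau_j$ is affine for every non-sink $Y_j$.

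*Proof.* See Appendix B.7.

For continuous abstractions of a linear model, the other two linearity assumptions of the Block Abstraction theorem therefore hold automatically, apart from constants and the freedom at roots and sinks.

### 4.2 Non-Affine Abstractions under Rough Noise

One rough noise term is enough to break rigidity, even in acyclic and causally sufficient models.

**Theorem 4 (Flexibility).** Let $\mathcal L$ be the model
$$X_1=E_1,\quad X_2=E_2,\quad X_3=X_1+E_3,\quad X_4=X_2+E_4,\quad X_5=E_5,$$
with $R_1=\{1,2\}$ and $R_2=\{3,4,5\}$. Suppose the $E_k$ are independent, the law of $E_4$ is rough, and $E_5$ has no atoms. Then the model $Y_1=U_1$, $Y_2=Y_1+U_2$, with $U_1,U_2$ independent, is a distributional $\tau$-abstraction of $\mathcal L$ for a surjective $\tau$ with
$$\tau_1(x_1,x_2)=x_1+\varepsilon\sin(ax_2)\qquad\text{for some }a,\varepsilon>0.$$
If $E_5$ has full support, $\tau$ can be taken continuous.

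*Proof.* See Appendix B.8.

**Corollary 2 (Sharp Threshold).** For a regular law $\mu$, the following are equivalent.

- Whenever $\mathcal L$ and $\mathcal H$ are linear, $\mathbf E\sim\mu^{\otimes d}$, and $\mathcal H$ is a distributional $\tau$-abstraction of $\mathcal L$, the component $\tau_j$ is affine for every non-sink $Y_j$.
- $\sigma(\mu)=\infty$.

*Proof.* A regular law has $\varphi\in L^2$, hence a density and no atoms. Apply Lemma 3 together with Theorem 3 if $\sigma(\mu)=\infty$, and with Theorem 4 otherwise. ∎

For $\alpha$-stable noise, rigidity thus holds exactly when $\alpha>1$. It fails for the exponential noise used in the experiments of Massidda et al. (2024). By Lemma 1 and Theorem 2, the block equations still decide the existence of an abstraction in that setting.

## 5 Related Works

The closest result is the Block Abstraction theorem of Massidda et al. (2024). The form of (2) and the formula $\gamma=\mathcal H^{-1}\circ\tau\circ\mathcal L$ come from that paper. Fan and Zhang (2026) show that its sufficiency claim fails on the full intervention domain. They recover it on the domain used here, with an equivalence for ordered blocks and a specified exogenous map. Corollary 1 needs neither restriction. Massidda et al. (2026) characterize abstract causal sufficiency for linear abstraction functions under faithfulness. The elimination of variables in (1) is standard marginalization (Bongers et al., 2021).

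Non-linear maps can make abstraction uninformative in other settings. Sutter et al. (2025) show this for distributed alignments, and Fan and Zhang (2026) for overlapping relevant sets. Theorem 2 shows that, with fixed disjoint sets, they yield no new acyclic linear abstraction of a linear model. Zaghw et al. (2026) determine which changes of coordinates preserve all block-aligned abstractions. D'Acunto et al. (2025) and Saulus et al. (2026) study how to learn abstractions, which we do not consider.

Equation (3) compares two location experiments in the sense of Blackwell (1953). The proof of Theorem 4 builds a Markov kernel by deconvolution, a method used by Lou et al. (2024) for Laplace, Erlang and uniform sources. Our construction keeps the kernel positive for every rough law. Lou et al. (2025) give approximate reductions from a Gaussian location family to one with a non-linear mean. Theorem 3 concerns exact reductions over all parameter values. It is close in spirit to classical results on maps that preserve normality (Ghosh, 1969), but leaves the target noise law free.

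## 6 Conclusion

The block equations were introduced for linear functions and pointwise consistency. We showed that they decide the existence of any responsive measurable abstraction between linear models, even in distribution, unless the abstract graph has a bare cycle. We also characterized pointwise abstraction for general ANMs, and found the Fourier decay at which distributional abstractions become rigid.

Our distributional results require a linear concrete model and scalar abstract variables. The threshold is exact for regular laws. We do not classify laws with irregular Fourier decay that are neither ultrasmooth nor rough.

## Appendix

Appendix A collects the notation, and Appendix B contains the proofs.

## A Glossary

| Notation | Meaning |
|---|---|
| $R_j$ | Indices of the concrete variables available to $\tau_j$ |
| $K_j$ | Complement of $\bigcup_{i\ne j}R_i$ |
| $\mathbf C_j$, $\mathbf Z_j$ | Noise loading and effective noise of $R_j$ |
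| $\mathbf A_{ij}$ | Effect of $R_i$ on $R_j$ when all other sets are fixed |
| $V_j$ | Shifts of $\mathbf X_j$ that the other sets can produce |
| $D_j$, $\lambda_j$, $\rho_j$ | Affine directions of $\tau_j$, their slopes and their codimension |
| $\sigma(\mu)$ | Fourier decay rate of $\mu$ on the scale $\xi\log\xi$ |

## B Proofs

The *spectrum* of a bounded function is the support of its distributional Fourier transform. We use the following standard facts (Rudin, 1991, Chapters 7 and 9; Boas, 1954, Chapter 6).

- **(F1)** An additive Borel function on a finite-dimensional real vector space is linear.
- **(F2)** No probability law on $\mathbb R$ is invariant under a non-zero translation.
- **(F3)** (Wiener) Let $p\in L^1(\mathbb R^n)$ have a Fourier transform without zeros. If $F\in L^\infty$ and $\int F(\mathbf z+\boldsymbol\theta)p(\mathbf z)\,d\mathbf z=0$ for all $\boldsymbol\theta$, then $F=0$ almost everywhere.
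- **(F4)** A bounded continuous function on $\mathbb R$ with spectrum in $[-N,N]$ extends to an entire function of exponential type at most $N$. An entire function $P$ of type at most $N$ that is bounded on $\mathbb R$ satisfies $|P(s+\mathrm iy)|\le e^{N|y|}\sup_{\mathbb R}|P|$.

Since $\kappa$ is arbitrary in Definition 4, that definition is unchanged if the radius is multiplied by a constant, or the error is multiplied by a constant or raised to a fixed positive power. The same applies to the hypothesis of Lemma 4 below. The letter $C$ denotes constants that do not depend on $N$.

### B.1 Theorem 1

*Necessity.* The empty intervention forces the exogenous map to be $\gamma=\mathcal H^{-1}\circ\tau\circ\mathcal L$. Let $\mathbf e,\mathbf e'$ differ only on $R_i$, put $\mathbf x'=\mathcal L(\mathbf e')$, and let $\iota=(\mathbf X_i\gets\mathbf x'_i)$. The vector $\mathbf x'$ solves the intervened equations with noise $\mathbf e$, so $\mathcal L^\iota(\mathbf e)=\mathbf x'$. Hence $\tau(\mathbf x')=\mathcal H^{\omega(\iota)}(\gamma(\mathbf e))$. For $j\ne i$, the equation of $Y_j$ is intact, and so
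$$\gamma_j(\mathbf e)=\tau_j(\mathbf x_j')-g_j(\tau(\mathbf x'))=\gamma_j(\mathbf e').$$

*Sufficiency.* The map $\gamma$ is surjective because $\tau$ is. Let $\iota$ act on the sets indexed by $J$, and put $\mathbf x=\mathcal L^\iota(\mathbf e)$. Then $\mathbf e'=\mathbf x-f(\mathbf x)$ agrees with $\mathbf e$ outside $\bigcup_{i\in J}R_i$. For $j\notin J$,
$$\tau_j(\mathbf x_j)-g_j(\tau(\mathbf x))=\gamma_j(\mathbf e')=\gamma_j(\mathbf e).$$
For $j\in J$, the value $\tau_j(\mathbf x_j)$ is the one assigned by $\omega(\iota)$. Uniqueness of solutions gives $\tau(\mathbf x)=\mathcal H^{\omega(\iota)}(\gamma(\mathbf e))$.

*Differentiable case.* The inverse function theorem shows that $\gamma$ is $C^1$. Differentiating $\gamma(\mathbf x-f(\mathbf x))=\tau(\mathbf x)-g(\tau(\mathbf x))$ shows that the matrix in the statement is the transposed Jacobian of $\gamma$ at $\mathbf x-f(\mathbf x)$. These points cover $\mathbb R^d$. A $C^1$ function on $\mathbb R^d$ does not depend on a coordinate exactly when the corresponding partial derivative vanishes everywhere. ∎

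### B.2 Corollary 1

*Necessity.* The matrix $\mathbf C_j$ has full column rank, so $\mathbf z=\mathbf C_j^\top\mathbf e_{K_j}$ ranges over $\mathbb R^{R_j}$. At the same noise value, compare the interventions $(\mathbf X_i\gets\mathbf x_i)_{i\ne j}$ and $(\mathbf X_i\gets\mathbf 0)_{i\ne j}$. With $\boldsymbol\theta=\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf x_i$, we obtain
$$\tau_j(\mathbf z+\boldsymbol\theta)-\tau_j(\mathbf z)=\sum_{i\ne j}m_{ij}\big(\tau_i(\mathbf x_i)-\tau_i(\mathbf 0)\big).$$
The left side is therefore independent of $\mathbf z$, and so it is additive in $\boldsymbol\theta\in V_j$. By (F1), it equals $\mathbf t_j^\top\boldsymbol\theta$ for some $\mathbf t_j$.

Varying one $\mathbf x_i$ shows that $\tau_i$ is affine whenever $m_{ij}\neq0$. For every non-sink $Y_i$ we may thus take $\mathbf t_i$ to be the gradient of $\tau_i$. The displayed identity then gives (2), and the remainders $r_j$ have the stated properties.

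*Sufficiency.* Let $\mathbf x=\mathcal L(\mathbf e)$. By (1), (2) and the properties of the remainders,
$$\gamma_j(\mathbf e)=\tau_j(\mathbf x_j)-\sum_{i\ne j}m_{ij}\tau_i(\mathbf x_i)=\tau_j(\mathbf C_j^\top\mathbf e_{K_j})+\text{const}.$$
Theorem 1 applies.

Finally, if $\tau$ is linear, each $r_j$ is linear, vanishes on $V_j$, and is zero at non-sinks. Absorbing $r_j$ into $\mathbf t_j$ therefore preserves (2). ∎

### B.3 Lemma 1

The first claim follows from (F2). For the second, let $p$ be the density of $\mathbf Z_j$ plus an independent standard Gaussian vector. Since $\mathbf Z_j$ is a linear image of $\mathbf E$, the Fourier transform of $p$ has no zeros.

Suppose $\tau_j$ is not responsive. For each $c\in\mathbb R$, the function
$$F(\mathbf z)=\mathbf 1\{\tau_j(\mathbf z)\le c\}-\mathbb P(\tau_j(\mathbf Z_j)\le c)$$
satisfies the hypothesis of (F3). So each indicator $\mathbf 1\{\tau_j\le c\}$ is almost everywhere constant. Letting $c$ range over the rationals shows that $\tau_j$ is almost everywhere constant. ∎

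### B.4 Lemma 2

Replace each $\mathbf x_i$ by $\mathbf x_i+s\mathbf v_i$ in (3). Since $\mathbf v\in D_j$, the left side is translated by $s\lambda_j(\mathbf v)$. By (F2),
$$\sum_{i\in\operatorname{Pa}(j)}m_{ij}\big(\tau_i(\mathbf x_i+s\mathbf v_i)-\tau_i(\mathbf x_i)\big)=s\lambda_j(\mathbf v)\qquad\text{for all }\mathbf x,s.$$
The sets $R_i$ are disjoint, so the $\mathbf x_i$ vary independently. Each difference $\tau_i(\mathbf x_i+s\mathbf v_i)-\tau_i(\mathbf x_i)$ in the sum is thus independent of $\mathbf x_i$. It is then additive in $s$, and linear by (F1). This proves that $\mathbf v_i\in D_i$ and gives the identity.

Now consider the linear map
$$\bigoplus_{i\in\operatorname{Pa}(j)}\mathbb R^{R_i}\to\mathbb R^{R_j}/D_j,\qquad(\mathbf v_i)\mapsto\sum_i\mathbf A_{ij}^\top\mathbf v_i+D_j.$$
We have shown that its kernel lies in $\bigoplus_iD_i$. Its rank is therefore at least $\sum_{i\in\operatorname{Pa}(j)}\rho_i$, and it is at most $\rho_j$. ∎

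### B.5 Theorem 2

Corollary 1 gives (d)⇒(c). The implication (c)⇒(b) is trivial, and (c)⇒(a) follows from Lemma 1.

It suffices to prove (a)⇒(d) for every noise law. Indeed, (b) implies (a) for the noise $\mathbf E=\mathbf 0$, for which responsive means non-constant, and (d) does not involve the noise.

Assume (a). We visit the strongly connected components of the abstract graph in topological order. For each $j$, we construct $\mathbf t_j\neq\mathbf 0$ such that
$$\mathbf t_j^\top\mathbf v=\lambda_j(\mathbf v)\ \text{ for }\mathbf v\in D_j,\qquad \mathbf A_{ij}\mathbf t_j=m_{ij}\mathbf t_i\ \text{ for }i\ne j. \tag{4}$$
The second condition involves $\mathbf t_i$ only when $Y_i$ is a parent of $Y_j$.

*A component consisting of one node $j$.* Define a linear functional on $V_j+D_j$ by
$$\Phi\Big(\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf v_i+\mathbf w\Big)=\sum_{i\in\operatorname{Pa}(j)}m_{ij}\mathbf t_i^\top\mathbf v_i+\lambda_j(\mathbf w),\qquad\mathbf w\in D_j.$$
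To check that $\Phi$ is well defined, suppose its argument is zero. Then $\sum_i\mathbf A_{ij}^\top\mathbf v_i=-\mathbf w\in D_j$. Lemma 2 and condition (4) for the parents give
$$\sum_{i\in\operatorname{Pa}(j)}m_{ij}\mathbf t_i^\top\mathbf v_i=\sum_{i\in\operatorname{Pa}(j)}m_{ij}\lambda_i(\mathbf v_i)=-\lambda_j(\mathbf w),$$
so the assigned value is zero.

Every linear extension of $\Phi$ to $\mathbb R^{R_j}$ defines a vector $\mathbf t_j$ satisfying (4). A non-zero extension exists unless $\Phi=0$ and $V_j+D_j=\mathbb R^{R_j}$. Suppose both hold.

A parent $Y_i$ would have $m_{ij}\mathbf t_i\ne\mathbf 0$, which makes $\Phi\neq0$. So $Y_j$ is a root. Also $\lambda_j=0$. Write any $\boldsymbol\theta\in\mathbb R^{R_j}$ as $\boldsymbol\theta'+\mathbf w$ with $\boldsymbol\theta'\in V_j$ and $\mathbf w\in D_j$. By (3),
$$\tau_j(\mathbf Z_j+\boldsymbol\theta)=\tau_j(\mathbf Z_j+\boldsymbol\theta')\overset d=U_j.$$
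This contradicts responsiveness.

*A component with at least two nodes.* By Lemma 2, $\rho_j$ does not decrease along edges. It therefore takes a single value $\rho$ on the component. The component is not a bare cycle, so some node has two parents inside it. Thus $\rho\ge2\rho$, and $\rho=0$.

Every $\tau_j$ in the component is therefore affine. Let $\mathbf t_j$ be its gradient, which is non-zero by responsiveness. The first part of (4) holds. Since $D_j=\mathbb R^{R_j}$, Lemma 2 applies to every choice of $(\mathbf v_i)_{i\ne j}$ and gives
$$\sum_{i\ne j}\mathbf v_i^\top\mathbf A_{ij}\mathbf t_j=\sum_{i\in\operatorname{Pa}(j)}m_{ij}\lambda_i(\mathbf v_i)=\sum_{i\in\operatorname{Pa}(j)}m_{ij}\mathbf v_i^\top\mathbf t_i.$$
This is the second part of (4). ∎

### B.6 Lemma 3

Fix a real Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\chi_N(x)=N\chi(Nx)$ for $N\ge1$.

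*Case $\sigma(\mu)=\infty$.* Since $\varphi\in L^2$, the law $\mu$ has a density $p\in L^2$. Let $u=p-p*\chi_N$. Plancherel's theorem, the monotonicity of $|\varphi|$ and the integrability of $|\varphi|^{3/2}$ give
$$\|u\|_2^2\le C\int_{|\xi|>N}|\varphi|^2\le C|\varphi(N)|^{1/2}.$$
Choose $\delta\in(0,1]$ such that $\mu$ has a finite moment of order $\delta$. The inequality $|x+y|^\delta\le|x|^\delta+|y|^\delta$ gives $\int|x|^\delta|u(x)|\,dx\le C$. Splitting the integral at $|x|=r$ yields
$$\|u\|_1\le C\big(r^{1/2}|\varphi(N)|^{1/4}+r^{-\delta}\big).$$
Taking $r=|\varphi(N)|^{-1/4}$ gives $\|u\|_1\le C|\varphi(N)|^{\delta/8}$. If $\varphi(N)=0$, then $u=0$ and the bound also holds.

Since $\|p*\chi_N\|_1\le\|\chi\|_1$, a telescoping sum gives
$$\|p^{\otimes d}-(p*\chi_N)^{\otimes d}\|_1\le C|\varphi(N)|^{\delta/8}.$$
The approximant has Fourier transform supported in the ball of radius $2\sqrt d\,N$. For every $\kappa$, we have $|\varphi(N)|\le N^{-\kappa N}$ for arbitrarily large $N$. So $\mu^{\otimes d}$ is ultrasmooth.

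*Case $\sigma(\mu)<\infty$.* By monotonicity, $\varphi$ has no zeros. So some $C\ge1$ satisfies $-\log|\varphi(\xi)|\le C(1+\xi)\log(2+\xi)$ for all $\xi\ge0$. With $a=1/C$ and $k\ge1$,
$$-\log|\varphi(ak)|\le(C+k)\log(3k)\le k\log k+C'k$$
for a constant $C'$. Since $k^k\le e^kk!$, the law is rough with $c=e^{-C'-1}$. ∎

### B.7 Theorem 3

The proof rests on the following analytic statement.

**Lemma 4 (Linear Phase).** Let $h:\mathbb R\to\mathbb C$ satisfy $|h|\equiv1$. Suppose that, for every $\kappa>0$, there are arbitrarily large $N$ and bounded continuous functions $P$ with spectrum in $[-N,N]$ and $\sup|h-P|\le N^{-\kappa N}$. Then $h(s)=e^{\mathrm i(\alpha+\beta s)}$ for some real $\alpha,\beta$.

*Proof.* By (F4) and Cauchy's estimates, each $P$ is Lipschitz on $\mathbb R$. So $h$ is uniformly continuous, and $h=e^{\mathrm i\psi}$ with $\psi$ real and uniformly continuous. In particular, $|\psi(s)|\le C(1+|s|)$.

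Fix $\eta>0$ and put $\kappa=8/\eta$. Take a large $N$ and a function $P$ as in the hypothesis, and set
$$\delta=N^{-\kappa N},\qquad y_0=\tfrac\kappa4\log N.$$
By (F4), $|P(s+\mathrm iy)|\le2e^{N|y|}$. The entire function $P(z)\overline{P(\bar z)}-1$ has type at most $2N$ and is bounded by $3\delta$ on $\mathbb R$. By (F4) again, on the strip $|\operatorname{Im}z|\le y_0$,
$$|P(z)\overline{P(\bar z)}-1|\le3\delta e^{2Ny_0}=3N^{-\kappa N/2}\le\tfrac12.$$
Hence $\frac14e^{-Ny_0}\le|P|\le2e^{Ny_0}$ on the strip.

It follows that $P$ has a holomorphic logarithm $\Lambda$ there, with $|\operatorname{Re}\Lambda|\le Ny_0+\log4$. The interior gradient estimate for the harmonic function $\operatorname{Re}\Lambda$, applied on unit discs, gives
$$|\Lambda'(z)|\le CNy_0\qquad\text{for }|\operatorname{Im}z|\le y_0-1.$$
On $\mathbb R$ we have $|P/h-1|\le\delta$. We can therefore choose the branch so that $|\Lambda-\mathrm i\psi|\le2\delta$ on $\mathbb R$.

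Let $\vartheta(z)=\int u(\xi)e^{\mathrm i\xi z}\,d\xi$, where $u$ is smooth with compact support in $(\eta,\infty)$. Integrating by parts twice gives
$$|\vartheta(s+\mathrm iy)|\le\frac{Ce^{-\eta y}}{1+s^2}\qquad\text{for }y\ge0.$$
Powers of $y$ are absorbed here because the support of $u$ stays away from $\eta$. Moving the line of integration to $\operatorname{Im}z=y_0-1$, we obtain
$$\Big|\int_{\mathbb R}\Lambda\vartheta'\Big|=\Big|\int_{\mathbb R}\Lambda'\vartheta\Big|\le CNy_0e^{-\eta y_0}=\frac{Cy_0}{N}.$$
Letting $N\to\infty$ through the available values gives $\int\psi\vartheta'=0$.

Since $\psi$ is real, conjugation gives the same conclusion for $u$ supported in $(-\infty,-\eta)$. As $\eta$ was arbitrary, the Fourier transform of the tempered distribution $\psi$ is supported at $0$. So $\psi$ is a polynomial, and its linear growth makes it affine. ∎

We turn to the theorem. A pointwise abstraction is distributional for standard Gaussian noise, which is ultrasmooth by Lemma 3. So it suffices to treat the distributional case.

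*Part 1.* Fix $j$ and $\mathbf x,\mathbf v\in\mathbb R^d$, and put $G=g_j\circ\tau$. Let $\mathbf w\in\mathbb R^d$ equal $\sum_{i\ne j}\mathbf W_{R_iK_j}^\top\mathbf v_i$ on $K_j$, and zero elsewhere. Then $\mathbf C_j^\top\mathbf w_{K_j}=\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf v_i$.

The characteristic function $\varphi_j$ of $U_j$ is non-zero on an interval around $0$. For $\xi$ in that interval, define the bounded Borel function
$$F(\mathbf e)=\frac1{\varphi_j(\xi)}\exp\Big(\mathrm i\xi\,\tau_j\Big(\mathbf C_j^\top\mathbf e_{K_j}+\sum_{i\ne j}\mathbf A_{ij}^\top\mathbf x_i\Big)\Big).$$
By (3),
$$h(s):=e^{\mathrm i\xi G(\mathbf x+s\mathbf v)}=\mathbb E\,F(\mathbf E+s\mathbf w).$$
With $p_N$ as in Definition 4, let $P(s)=\int F(\mathbf e)\,p_N(\mathbf e-s\mathbf w)\,d\mathbf e$. This function is bounded and continuous, and $\sup|h-P|\le CN^{-\kappa N}$.

Its spectrum lies in $[-N|\mathbf w|,N|\mathbf w|]$. Indeed, let $\vartheta$ be a Schwartz function whose Fourier transform vanishes on that interval. The function $\mathbf e\mapsto\int p_N(\mathbf e-s\mathbf w)\vartheta(s)\,ds$ has Fourier transform $\hat p_N(\boldsymbol\zeta)\hat\vartheta(\boldsymbol\zeta^\top\mathbf w)=0$. Hence $\int P\vartheta=0$.

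Lemma 4 now applies to $h$. With $\Delta(s)=G(\mathbf x+s\mathbf v)-G(\mathbf x)$, it gives
$$\xi\big(\Delta(s+s')-\Delta(s)-\Delta(s')\big)\in2\pi\mathbb Z.$$
This holds for all small $\xi$, so $\Delta$ is additive, and it is linear by (F1). Thus $G$ is affine on every line, and hence affine.

*Part 2.* By Part 1, the function $\sum_im_{ij}\tau_i(\mathbf x_i)$ is affine. Varying one $\mathbf x_i$ shows that $\tau_i$ is affine whenever some $m_{ij}\neq0$.

*Part 3.* By Part 1,
$$g_j(\tau(\mathbf x))=c_j+\sum_{i\ne j}\ell_{ij}(\mathbf x_i),$$
where each $\ell_{ij}$ is linear and constant on the fibres of $\tau_i$. As $\tau$ is surjective, $Y_i\to Y_j$ holds exactly when $\ell_{ij}\ne0$.

Let $Y_i$ be a non-sink, and let $\ell_i$ be one of the non-zero $\ell_{ij}$. The sets $\tau_i(\{\ell_i=s\})$, for $s\in\mathbb R$, are pairwise disjoint intervals. All but countably many are therefore single points, and by continuity all of them are. Thus $\tau_i=h_i\circ\ell_i$ for a continuous bijection $h_i$ of $\mathbb R$. After changing the sign of $\ell_i$ if necessary, $h_i$ is an increasing homeomorphism.

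Each $\ell_{ij}$ is constant on the level sets of $\ell_i$, so $\ell_{ij}=m_{ij}\ell_i$ for some number $m_{ij}$. Therefore
$$g_j(\mathbf y)=c_j+\sum_{i\in\operatorname{Pa}(j)}m_{ij}\,h_i^{-1}(y_i). \tag{5}$$

Suppose the non-sink $Y_i$ also has a parent $Y_l$. Choose $\mathbf v_l$ with $\ell_{li}(\mathbf v_l)=1$, and put $\alpha=\ell_i(\mathbf A_{li}^\top\mathbf v_l)$. Apply (3) to $Y_i$, with $\mathbf x_l=s\mathbf v_l$ and the other sets at zero:
$$h_i(\ell_i(\mathbf Z_i)+\alpha s)\overset d=c_i+s+U_i\qquad\text{for all }s.$$
Lower medians commute with increasing homeomorphisms. So $h_i(z_0+\alpha s)=s+\text{const}$, where $z_0$ is the lower median of $\ell_i(\mathbf Z_i)$. Hence $\alpha\ne0$ and $h_i$ is affine.

Finally, for each root $Y_i$ that is not a sink, replace $Y_i$ by $h_i^{-1}(Y_i)$. Its new equation has mechanism zero and noise $h_i^{-1}(c_i+U_i)$. This preserves both the ANM form and the abstraction relation. After this change, (5) is affine, and so is every non-sink component of $\tau$. ∎

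### B.8 Theorem 4

Let $\varphi$ be the characteristic function of $E_4$, with $a$ and $c$ as in Definition 4. We may assume $c\le1$.

*A density with controlled derivatives.* Let $q$ be the convolution of the standard Cauchy density with the Fejér density $(1-\cos y)/(\pi y^2)$. Then $q$ is a positive probability density whose Fourier transform is supported in $[-1,1]$. It satisfies
$$q(y-z)\le2(1+z^2)\,q(y),$$
because the Cauchy density does and convolution preserves this inequality.

With $\chi$ as in Appendix B.6, we have $q=q*\chi$, and so $q^{(n+1)}=q^{(n)}*\chi'$. Induction gives
$$|q^{(n)}|\le B^nq,\qquad B=\int2(1+z^2)|\chi'(z)|\,dz. \tag{6}$$

*Deconvolution.* Expand $\sin^n(a\theta)=\sum_{|k|\le n}\beta_{nk}e^{\mathrm ika\theta}$, where $\sum_k|\beta_{nk}|=1$. Define
$$P_n(x)=\sum_{|k|\le n}\beta_{nk}\frac{e^{\mathrm ikax}}{\varphi(ka)}.$$
The terms for $k$ and $-k$ are conjugate, so $P_n$ is real. Moreover,
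$$P_0=1,\qquad|P_n|\le n!/c^n,\qquad\mathbb E\,P_n(\theta+E_4)=\sin^n(a\theta).$$
Put $\varepsilon=c/(3B)$ and
$$p(y\mid x)=\sum_{n\ge0}\frac{(-\varepsilon)^n}{n!}P_n(x)\,q^{(n)}(y).$$
By (6), the $n$-th term is at most $3^{-n}q(y)$ in absolute value. So $p$ is continuous and $q/2\le p(\cdot\mid x)\le3q/2$. Since $\int q^{(n)}=0$ for $n\ge1$, each $p(\cdot\mid x)$ is a probability density.

The bound (6) also shows that $q$ equals its Taylor series about any point. Dominated convergence then gives
$$\mathbb E\,p(y\mid\theta+E_4)=q(y-\varepsilon\sin(a\theta)). \tag{7}$$

*The abstraction.* Let $Q(x,\cdot)$ be the quantile function of $p(\cdot\mid x)$. The corresponding distribution function is jointly continuous and strictly increasing in $y$. So $Q$ is continuous on $\mathbb R\times(0,1)$.

Let $F_5$ be the distribution function of $E_5$. It is continuous, and $F_5(E_5)$ is uniform. Define $\tau_1$ as in the statement and
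$$\tau_2(x_3,x_4,x_5)=x_3+Q(x_4,F_5(x_5)),$$
where the last term is set to $0$ if $F_5(x_5)\in\{0,1\}$. Then $\tau$ is Borel and surjective, and it is continuous when $E_5$ has full support.

Fix $(X_1,X_2)=(x_1,x_2)$, either by conditioning or by intervention. By (7), the variable $Q(x_2+E_4,F_5(E_5))$ has density $q(\cdot-\varepsilon\sin(ax_2))$, and it is independent of $E_3$. Therefore
$$\tau_2(\mathbf X_2)\overset d=\tau_1(x_1,x_2)+U_2,$$
where $U_2$ is distributed as $E_3$ plus an independent variable with density $q$.

Take $U_1\overset d=\tau_1(E_1,E_2)$, independent of $U_2$. The last display gives consistency for the empty intervention and for interventions on $R_1$ alone. An intervention on $R_2$ does not affect $\mathbf X_1$, and one on $Y_2$ does not affect $Y_1$. This covers the remaining admissible interventions. ∎
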